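# A short proof of the oracle inequality for modified cross-validation

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the oracle inequality of Lecué and Mitchell for the modified cross-validation procedure and its averaged version, under their tail and margin assumptions. The proof rests on one inequality between real numbers and on Jensen's inequality, and its constants are explicit. It also identifies the worst-case order of the logarithmic factor in the residue. Combined with chaining, the same inequality yields their theorem for infinite families of estimators.

**AMS subject classifications:** Primary 62G99; secondary 60E15.

**Keywords and phrases:** Cross-validation, oracle inequality, margin assumption, unbounded loss.

## 1. Introduction

In this paper, we prove by elementary means the main oracle inequality of Lecué and Mitchell [8, Theorem 2.4]. It states that two variants of cross-validation (CV) do almost as well as the best of $p$ given estimators, even when the loss is unbounded. Related inequalities are known for the hold-out (cf. [11, 12, 10]) and for multi-fold CV under moment conditions of Bernstein type (cf. [14]). A survey is given in [2].

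The difficulty in [8] is that the variance of the excess loss decreases with the excess risk, whereas its $\psi_1$-norm is only bounded. To handle this, Lecué and Mitchell prove a tail inequality by the method of [1]. They truncate the variables and apply Bernstein's inequality to the bounded part. To the rest they apply the Hoffmann-Jørgensen inequality and Talagrand's $\psi_1$ inequality [9, Proposition 6.8 and Theorem 6.21]. They conclude with Pisier's maximal inequality, a union bound and the integration of a tail with two regimes. We know of no other proof of their theorem. The extension in [4] builds on the lemmas of [8].

For bounded losses a shorter route is well known. One bounds the Laplace transform of the excess loss by means of $e^y\le 1+y+y^2$ and absorbs the quadratic term through the margin assumption (cf. [15, Theorem 5.4] and [7, Appendix B]). Versions for unbounded losses appear in [3] and [5]. We follow this route, but it has to be modified, because the residue $(\log p)/m$ that it gives for bounded losses and $m$ test points is false under the assumptions of [8] (cf. Example 2.6). Our modification is a single extra term: for all $y\in\mathbb R$ and $m\ge1$,

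$$
e^y\le 1+y+y^2+\frac{(em)^{y}}{m}. \tag{1.1}
$$

In our use of (1.1), the last term contributes at most $2/m$ for each test point, and hence a factor $e^2$ for the whole test sample. This replaces all the concentration inequalities listed above, and no tail probability is needed.

The idea of separating small and large values inside a Laplace transform is not new. Koltchinskii [6] uses it to prove a Bernstein inequality, with a cut-off tuned to the variance. Accepting the error $2/m$ is what removes the need for such tuning here.

The framework is that of [8]. The data $Z_1,\dots,Z_n$ are i.i.d. with law $P$ on a measurable space $\mathcal Z$, and we write $Pg=\int g\,dP$. Given a class $\mathcal F$ of functions and a loss $Q:\mathcal Z\times\mathcal F\to\mathbb R$, the risk is $R(f)=PQ(\cdot,f)$. Let $f^*$ minimize $R$ over $\mathcal F$. The *excess loss* of $f$ is $Q(\cdot,f)-Q(\cdot,f^*)$, and its mean is the *excess risk* $\mathcal E(f)=R(f)-R(f^*)\ge0$. A *statistic* $\hat f$ maps each data set $D$ to an element $\hat f(D)$ of $\mathcal F$.

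Section 2 describes the procedures and states the results for finitely many statistics. Section 3 treats infinite families. The proofs are in Section 4, and that of the main theorem is contained in Sections 4.1–4.3.

## 2. Procedures and oracle inequalities

### 2.1. The modified CV procedure and its averaged version

Fix $1\le m<n$ and $N$ deterministic splits of the data. The $k$-th split consists of a training set $D_k$ of size $n-m$ and the remaining $m$ test points, whose empirical measure is denoted by $P_k$. In the notation of [8], $m=n_C$, $n-m=n_V$ and $N=N_C$.

Given statistics $\hat f_1,\dots,\hat f_p$, let $\hat\jmath$ minimize the CV score

$$
j\longmapsto \frac1N\sum_{k=1}^N P_kQ\big(\cdot,\hat f_j(D_k)\big).
$$

Ties are broken by a rule that depends only on the scores, for instance by taking the smallest index. We consider two procedures.

- The **averaged modified CV procedure (amCV)** allows arbitrary splits and returns $N^{-1}\sum_{k}\hat f_{\hat\jmath}(D_k)$.
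- The **modified CV procedure (mCV)** takes as test sets the $N=V=n/m$ consecutive blocks of size $m$. It returns $\hat f_{\hat\jmath}(D_V)$, where $D_V=(Z_1,\dots,Z_{n-m})$.

### 2.2. Assumptions

Let $\|g\|_{\psi_1}=\inf\{K>0:Pe^{|g|/K}\le2\}$ and $\|g\|_2=(Pg^2)^{1/2}$. The tail and margin assumption of [8] reads as follows.

**(A)** *There are $\kappa\ge1$ and $K_0,K_1>0$ such that, for every $j$ and every data set $D$, the excess loss $g$ of $\hat f_j(D)$ satisfies*

$$
\|g\|_{\psi_1}\le K_0\qquad\text{and}\qquad \|g\|_2\le K_1(Pg)^{1/(2\kappa)}.
$$

A statistic is *exchangeable* if permuting its arguments leaves it almost surely unchanged. The second assumption collects the two setups of [8].

**(B)** *Either $R$ is convex and $\bar f$ is the amCV procedure, or the statistics are exchangeable and $\bar f$ is the mCV procedure.*

### 2.3. Oracle inequality for the mCV and amCV procedures

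Let $g_{j,k}$ be the excess loss of $\hat f_j(D_k)$, and set

$$
A_j=\frac1N\sum_{k=1}^NPg_{j,k},\qquad \hat A_j=\frac1N\sum_{k=1}^NP_kg_{j,k},\qquad \rho_j=\mathbb E\,\mathcal E\big(\hat f_j(Z_1,\dots,Z_{n-m})\big).
$$

The next lemma contains all that we need to know about the procedures. Its convexity and symmetry arguments are those of [8].

**Lemma 2.1.** *Under (A) and (B), the index $\hat\jmath$ minimizes $\hat A_j$, we have $\mathbb EA_j=\mathbb E\hat A_j=\rho_j$ for every $j$, and $\mathbb E\,\mathcal E(\bar f)\le\mathbb EA_{\hat\jmath}$.*

Together with (1.1), it gives the main theorem.

**Theorem 2.2** ([8, Theorem 2.4]). *Assume (A) and (B). For $a>0$, set*

$$
M=K_0\vee\frac{(1+a)K_1^2}{a}\qquad\text{and}\qquad c_0=a+(1+a)M.
$$

*Then*

$$
\mathbb E\,\mathcal E(\bar f)\le(1+a)\min_{1\le j\le p}\rho_j+12c_0\left[\Big(\frac{\log p}{m}\Big)^{\frac{\kappa}{2\kappa-1}}\vee\frac{\log m\,\log p}{m}\right].
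$$

**Remark 2.3.** Two conventions that are implicit in [8] have been made explicit. First, the constant depends on $K_0$ and $K_1$, as it must, since $Q$ can be rescaled.

Second, the tie-breaking rule is symmetric in the blocks. This is used in [8, Section 5.2], and it cannot be dropped for the mCV. Indeed, take $V=2$ and $Q(z,f)=f(z)$, and let $\mathcal F$ consist of the constants $0$ and $1$. Let $\hat f_1$ be the indicator of a symmetric event of probability $1/4$ for the training block, and let $\hat f_2=1-\hat f_1$. The scores tie with probability $3/8$, and an unrestricted rule may then return the constant $1$. This gives $\mathbb E\,\mathcal E(\bar f)=3/8$ for every $m$, whereas $\rho_1=1/4$.

**Remark 2.4.** Assumption (B) is used only to obtain $\mathbb E\,\mathcal E(\bar f)\le\mathbb EA_{\hat\jmath}$. This inequality also holds for classical $V$-fold CV, retrained on all the data, whenever each $R(\hat f_j(D))$ is a convex function of the empirical measure of $D$. The reason is that the empirical measure of the full sample is the average of those of $D_1,\dots,D_V$. Our proof therefore covers [8, Theorem 2.7] as well.

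### 2.4. The logarithmic factor

Lecué and Mitchell leave open whether the factor $\log m$ is needed when $\kappa=1$ (cf. the end of [8, Section 5.1]). A variant of (1.1) reduces it slightly. Nothing in this subsection is used in the proof of Theorem 2.2.

**Proposition 2.5.** *Assume (A) with $\kappa=1$, assume (B), and let $m\ge3$. Then, for every $a>0$,*

$$
\mathbb E\,\mathcal E(\bar f)\le(1+a)\min_j\rho_j+3c_0\,\frac{2+\log p}{m}\cdot\frac{\log m}{\log\log m}.
$$

The following example shows that no factor of smaller order than $\log m/\log\log m$ is valid for all $p$.

**Example 2.6.** Let $V=2$, $n=2m$, $h=\log n\ge4$ and $p=\lceil h\rceil+1$. Let $Z=(\xi_1,\dots,\xi_{p-1})$ have independent Bernoulli coordinates with mean $1/(nh)$. Take $Q(z,f)=f(z)$ and the data-independent statistics

$$
f_j(Z)=h\Big(\frac1{2n}-\xi_j\Big)\quad(j<p),\qquad f_p=0.
$$

Let $\mathcal F$ be their convex hull. For $j<p$,

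$$
Pf_j=\frac{h-2}{2n}\ge\frac h{4n},\qquad Pf_j^2\le\frac{h^2}{4n^2}+\frac hn\le8Pf_j,\qquad Pe^{|f_j|}\le e^{h/(2n)}+\frac1h\le2.
$$

Thus $f^*=0$, $\min_j\rho_j=0$, and (A) holds with $\kappa=K_0=1$ and $K_1^2=8$.

The score of $f_j$ is its mean over the $n$ observations, which is negative as soon as one observation has $\xi_j=1$. With probability at least $1-e^{-1}$ this happens for some $j<p$, and then $\hat\jmath\ne p$. Both procedures therefore satisfy

$$
\mathbb E\,\mathcal E(\bar f)\ge(1-e^{-1})\frac{\log n}{4n}.
$$

Since $\log p\sim\log\log n$, this matches Proposition 2.5 up to a constant.

## 3. Continuous case

Now let $j$ range over an arbitrary set $\Lambda$ on which the CV score attains its minimum. The definitions of Section 2 and Lemma 2.1 carry over unchanged. We adopt the usual convention that suprema of empirical processes are measurable and determined by countable subclasses.

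For a metric space $(T,d)$, Talagrand's functional [13] is

$$
\gamma_\alpha(T,d)=\inf_{(T_s)}\sup_{g\in T}\sum_{s\ge0}2^{s/\alpha}d(g,T_s).
$$

The infimum is over *admissible* sequences, that is, subsets $T_s\subset T$ with $|T_0|=1$ and $|T_s|\le2^{2^s}$. Let $\mathbb P_m$ denote the empirical measure of $m$ independent observations with law $P$. Inequality (1.1) and Talagrand's chaining argument give the following bound.

**Lemma 3.1.** *For every $\nu\ge1$ there is a constant $C_\nu$ such that, for every class $T$ of functions with finite $\psi_1$-norm,*

$$
\Big\|\sup_{g,h\in T}(P-\mathbb P_m)(g-h)\Big\|_{L_\nu}\le C_\nu\Big(\frac{\gamma_2(T,\|\cdot\|_2)}{\sqrt m}+\frac{\log(em)\,\gamma_1(T,\|\cdot\|_{\psi_1})}{m}\Big).
$$

For a training set $D$ of size $n-m$, let $\mathcal Q$ be the class of excess losses of the $\hat f_j(D)$, $j\in\Lambda$. Set $\mathcal Q_\epsilon=\{g\in\mathcal Q:\|g\|_2\le\epsilon^{1/(2\kappa)}\}$.

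**Theorem 3.2** ([8, Theorem 3.5]). *Assume (A) and (B). Let $\epsilon_{\min}\ge0$, and let $J$ be a strictly increasing function such that, for every training set and every $\epsilon>\epsilon_{\min}$,*

$$
J(\epsilon)\ge\gamma_2(\mathcal Q_\epsilon,\|\cdot\|_2)+\frac{\log m}{\sqrt m}\,\gamma_1(\mathcal Q_\epsilon,\|\cdot\|_{\psi_1}).
$$

*Let $\psi(x)=\sup_{v>0}(xv-J^{-1}(v))$, and assume that $\psi(x)/x^r$ is non-increasing for some $r\ge1$. Then there is a constant $c=c(r,\kappa,K_1)$ such that, for all $a>0$ and $q>1$,*

$$
\mathbb E\,\mathcal E(\bar f)\le(1+a)\inf_{j\in\Lambda}\rho_j+\frac{ca}{q}\left[\psi\Big(\frac{2q^r(1+a)}{a\sqrt m}\Big)\vee\epsilon_{\min}\right].
$$

The bracket is the quantity $\epsilon_q(1/q)$ of [8]. The further conditions imposed there on $J^{-1}$ and $\psi$ are not needed.

## 4. Proofs

Throughout this section, $\ell=\log(em)$.

### 4.1. A preliminary exponential inequality

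**Lemma 4.1.** *If $\|g\|_{\psi_1}\le K$ and $0<\eta\le1/(K\ell)$, then*

$$
\mathbb E\exp\Big(m\eta\big[(P-\mathbb P_m)g-\eta Pg^2\big]\Big)\le e^2.
$$

*Proof.* We first check (1.1). For $y\le1$, Taylor's formula gives

$$
e^y-1-y=y^2\int_0^1(1-s)e^{sy}\,ds\le(e-2)y^2\le y^2.
$$

For $y>1$, the last term of (1.1) equals $e^ym^{y-1}\ge e^y$, and the other terms are positive.

Now take $y=-\eta g$ in (1.1) and integrate. Since $\eta\ell\le1/K$, we have $Pe^{-\eta\ell g}\le Pe^{|g|/K}\le2$. Hence

$$
Pe^{-\eta g}\le1-\eta Pg+\eta^2Pg^2+\frac2m\le\exp\Big(-\eta Pg+\eta^2Pg^2+\frac2m\Big).
$$

By independence, $\mathbb Ee^{-m\eta\mathbb P_mg}=(Pe^{-\eta g})^m$, and the claim follows. $\square$

### 4.2. Proof of Lemma 2.1

The CV score and $\hat A_j$ differ by a quantity that does not depend on $j$, so $\hat\jmath$ minimizes $\hat A_j$. The test points of split $k$ are independent of $D_k$, so $\mathbb EP_kg_{j,k}=\mathbb EPg_{j,k}=\rho_j$.

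For the amCV, the convexity of $R$ gives $\mathcal E(\bar f)\le A_{\hat\jmath}$.

For the mCV, swap blocks $k$ and $V$. This preserves the law of the sample. By exchangeability, it almost surely preserves the scores, hence $\hat\jmath$, and it turns $\hat f_j(D_V)$ into $\hat f_j(D_k)$. Thus $\mathbb E\,\mathcal E(\bar f)=\mathbb EPg_{\hat\jmath,k}$ for every $k$. Averaging over $k$ gives $\mathbb E\,\mathcal E(\bar f)=\mathbb EA_{\hat\jmath}$. $\square$

### 4.3. Proof of Theorem 2.2

Set

$$
\theta=\frac a{1+a},\qquad t=2+\log p,\qquad \delta=\Big(\frac tm\Big)^{\frac\kappa{2\kappa-1}}\vee\frac{t\ell}m,\qquad \eta=\frac{t}{Mm\delta}.
$$

The second term in $\delta$ ensures that $\eta\le1/(K_0\ell)$. The first ensures that $t/m\le\delta^{2-1/\kappa}$, so that $\eta K_1^2\le\theta\delta^{1-1/\kappa}$. By (A), each $g=g_{j,k}$ therefore satisfies

$$
\eta Pg^2\le\theta\,\delta^{1-1/\kappa}(Pg)^{1/\kappa}\le\theta(\delta+Pg). \tag{4.1}
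$$

Let $X_{j,k}=(1-\theta)Pg_{j,k}-P_kg_{j,k}-\theta\delta$. By (4.1) and Lemma 4.1, applied conditionally on $D_k$, we have $\mathbb Ee^{m\eta X_{j,k}}\le e^2$. Jensen's inequality gives

$$
\mathbb EX_{\hat\jmath,k}\le\frac1{m\eta}\log\sum_{j=1}^p\mathbb Ee^{m\eta X_{j,k}}\le\frac t{m\eta}=M\delta.
$$

Averaging over $k$ yields $(1-\theta)\mathbb EA_{\hat\jmath}\le\mathbb E\hat A_{\hat\jmath}+(\theta+M)\delta$. By Lemma 2.1, $\mathbb E\hat A_{\hat\jmath}\le\min_j\rho_j$, and so

$$
\mathbb E\,\mathcal E(\bar f)\le\mathbb EA_{\hat\jmath}\le(1+a)\min_j\rho_j+c_0\delta. \tag{4.2}
$$

If $p,m\ge2$, then $t\le4\log p$ and $\ell\le3\log m$, and (4.2) implies the theorem. The remaining cases are immediate from Lemma 2.1. If $p=1$, then $\mathbb EA_{\hat\jmath}=\rho_1$. If $m=1$ and $p\ge2$, then (A) and Jensen's inequality give $A_{\hat\jmath}\le K_0\log2\le c_0(\log p)^{\kappa/(2\kappa-1)}$. $\square$

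### 4.4. Proof of Proposition 2.5

Let $b>0$ and $\ell_b=1+(\log m)/b$. In the proof of (1.1), distinguish the cases $y\le b$ and $y>b$. This gives

$$
e^y\le1+y+e^by^2+\frac{e^{\ell_by}}m.
$$

Hence Lemma 4.1 holds with $\ell_b$ in place of $\ell$ and $e^bPg^2$ in place of $Pg^2$.

Take $b=\frac12\log\log m$. Then both $\ell_b$ and $e^b=\sqrt{\log m}$ are at most $L=3\log m/\log\log m$. In Section 4.3, use $\delta=tL/m$, so that $\eta=1/(ML)$. We have $\eta\le1/(K_0\ell_b)$, and $\eta e^bPg^2\le\theta Pg$ takes the place of (4.1). The derivation of (4.2) is unchanged. $\square$

### 4.5. Proof of Lemma 3.1

The argument is the generic chaining of [13], which we include for completeness. Consider the norms

$$
w_s(g)=\frac{2^{s/2}\|g\|_2}{\sqrt m}+\frac{2^s\ell\,\|g\|_{\psi_1}}m,\qquad s\ge0.
$$

They satisfy $w_{s+1}\le2w_s$. Apply Lemma 4.1 to $\pm g$ with $\eta=2^s/(mw_s(g))$, for which $m\eta^2Pg^2\le2^s$. Markov's inequality gives

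$$
\Pr\big(|(P-\mathbb P_m)g|>x\,w_s(g)\big)\le2e^{2-(x-1)2^s}. \tag{4.3}
$$

Let $\Gamma$ be any number larger than the bracket in the lemma. Choose admissible sequences $(T_s)$ and $(T_s')$ such that, for all $g\in T$,

$$
\sum_{s\ge0}\Big(\frac{2^{s/2}d_2(g,T_s)}{\sqrt m}+\frac{2^s\ell\,d_{\psi_1}(g,T'_s)}m\Big)\le\Gamma, \tag{4.4}
$$

where $d_2$ and $d_{\psi_1}$ are the distances defined by the two norms.

Fix a finite set $S\subset T$. For each $(v,v')\in T_s\times T_s'$, pick $h\in S$ minimizing

$$
\frac{2^{s/2}\|h-v\|_2}{\sqrt m}+\frac{2^s\ell\,\|h-v'\|_{\psi_1}}m.
$$

These points form a set $S_s$, with $|S_0|=1$ and $|S_s|\le2^{2^{s+1}}$. For all large $s$, enlarge $S_s$ to $S$.

For $g\in S$, let $\pi_sg$ be a $w_s$-nearest point to $g$ in $S_s$. By the triangle inequality and the minimality of $h$, the quantity $w_s(g-\pi_sg)$ is at most twice the $s$-th term of (4.4). Therefore

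$$
\sum_{s\ge1}w_s(\pi_sg-\pi_{s-1}g)\le3\sum_{s\ge0}w_s(g-\pi_sg)\le6\Gamma.
$$

At level $s$ there are at most $|S_s||S_{s-1}|\le e^{3\cdot2^s}$ increments $\pi_sg-\pi_{s-1}g$. For $x\ge5$, the probability that the event in (4.3) occurs for some increment at some level is at most

$$
\sum_{s\ge1}2e^{2-(x-4)2^s}\le2e^{6-x}.
$$

Outside this event, summing the increments gives $\sup_{g,h\in S}(P-\mathbb P_m)(g-h)\le12x\Gamma$. We integrate this tail bound and conclude by monotone convergence in $S$. $\square$

### 4.6. Proof of Theorem 3.2

As in [8], we peel the class into shells. Here we compare the selected statistic directly with a competitor, so that only increments of the empirical process appear. Set

$$
u=\frac{2q^r(1+a)}{a\sqrt m},\qquad\theta=\frac a{2q(1+a)},
$$

and note that $1/(u\sqrt m)\le\theta$. Fix $\epsilon_0>\psi(u)\vee\epsilon_{\min}$ and let $\epsilon_i=2^i\epsilon_0$. The definition of $\psi$ and its growth condition give

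$$
2^{i/r}u\,J(\epsilon_i)\le\epsilon_i+\psi(2^{i/r}u)\le2\epsilon_i,\qquad\text{so}\qquad\frac{J(\epsilon_i)}{\sqrt m}\le2^{1-i/r}\theta\epsilon_i.
$$

Suppose first that $m\ge2$, so that $\ell\le3\log m$. Condition on $D_k$ and set

$$
W_i=\sup_{g,h\in\mathcal Q_{\epsilon_i}}(P-P_k)(g-h),\qquad b_i=\frac{\theta\epsilon_i}{2K_1^{2\kappa}},
$$

with $W_i=0$ if $\mathcal Q_{\epsilon_i}$ is empty. By Lemma 3.1, there is $C=C(r,\kappa,K_1)$ such that

$$
\mathbb E\big[(W_i/b_i)^{2r}\big]\le C\,4^{-i}. \tag{4.5}
$$

Given $g,h\in\mathcal Q$, let $i$ be the least index such that both belong to $\mathcal Q_{\epsilon_i}$. If $i\ge1$, one of them lies outside $\mathcal Q_{\epsilon_i/2}$, and (A) gives $\theta(Pg+Ph)\ge b_i$. In all cases, $\theta(Pg+Ph)\ge b_i-b_0$. Since $x-1\le x^{2r}$ for $x\ge0$,

$$
(P-P_k)(g-h)-\theta(Pg+Ph)\le b_0+\sum_{i\ge0}b_i(W_i/b_i)^{2r}. \tag{4.6}
$$

By (4.5), the right-hand side has expectation at most $(1+2C)b_0=c\,\theta\epsilon_0$, where $c=c(r,\kappa,K_1)$.

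Fix $j\in\Lambda$, take $g=g_{\hat\jmath,k}$ and $h=g_{j,k}$ in (4.6), and average over $k$. Since $\hat A_{\hat\jmath}\le\hat A_j$, we obtain

$$
(1-\theta)\,\mathbb EA_{\hat\jmath}\le(1+\theta)\rho_j+c\,\theta\epsilon_0. \tag{4.7}
$$

If $m=1$, omit $P_k$ from $W_i$ and from (4.6). Then $W_i$ is at most the $L_2$-diameter of $\mathcal Q_{\epsilon_i}$, which is at most $2\gamma_2(\mathcal Q_{\epsilon_i},\|\cdot\|_2)\le2J(\epsilon_i)$. So (4.5) and (4.7) hold in this case too.

Finally, $(1+\theta)/(1-\theta)\le1+a$ and $\theta/(1-\theta)\le a/q$. The theorem follows from (4.7) and Lemma 2.1 on taking the infimum over $j$ and $\epsilon_0$. $\square$
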